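# Provably Good Via-Free Routing of Two-Pin Nets in Multilayer Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Given identical routing layers, each an unobstructed square grid with $n$ vertices, we consider routing two-pin nets so that every net stays in one layer and the wires of a layer are vertex-disjoint. This model enforces planarity and physical capacity together. We obtain three results. First, we reduce single-layer routability, locally and away from the chip boundary, to a clustering condition on the pins, at a loss of $n^{o(1)}$. Second, we determine the worst-case number of layers when the pins keep a distance $c$ from each other and from the boundary. With $m=n/c^2$, it is $1+\sqrt m/c+(m/c)^{2/5}$ up to a factor $n^{o(1)}$. Finally, for arbitrary pin positions, we give a randomized $n^{1/8+o(1)}$-approximation algorithm for routing a maximum-weight set of nets in a given number of layers. For one layer, this improves the $\tilde O(n^{1/4})$ ratio of Chuzhoy and Kim for node-disjoint paths in grids. It also beats the integrality gap of the flow relaxation, which we show to be at least $n^{1/6-o(1)}$ even for pins far from the boundary.

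## 1 Introduction

A wire that changes layers needs a via, and vias cost area and performance. It is therefore desirable in IC and multichip module (MCM) design to complete each net within one layer. Two constraints limit what a layer can hold.

- Wires in the same physical layer cannot cross.
- Only a limited number of wires fit between two pins.

Cong and Liu [8] and Cong, Hossain and Sherwani [7] treated the first constraint without the second. Saad, Terlaky, Vannelli and Zhang [12], whose paper is our starting point, noted this limitation and gave an algorithm that respects capacities. However, their wires may cross, so one of their layers is in practice a pair of layers joined by vias. Here we impose both constraints, for two-pin nets on unobstructed square grids. We ask how many layers are needed, and how well a given number of layers can be used.

The first question goes back to Cutler and Shiloach [9], who laid out any permutation of $m$ nets in one layer of area $O(m^3)$. Aggarwal, Klawe, Lichtenstein, Linial and Wigderson [1] proved this optimal. Aggarwal, Kleinberg and Williamson [2] gave an upper bound that trades layers for area. For tightly packed pins it is within polylogarithmic factors of the bisection bound. We know of no matching bounds between these two extremes.

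For one layer, the second question is the node-disjoint paths problem in a grid with $n$ vertices. The best published ratio that we know of is $\tilde O(n^{1/4})$, due to Chuzhoy and Kim [4]. They also showed that the flow relaxation has gap $\Omega(n^{1/8})$ for pins far from the boundary. Chuzhoy, Kim and Nimavat obtained ratio $n^{o(1)}$ when all sources lie on the boundary [6]. For the general problem they ruled out ratio $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasi-polynomial algorithms [5].

We make three contributions.

- We show that, locally and away from the boundary, routable sets of nets are equivalent up to a factor $n^{o(1)}$ to *tame* sets. These are defined by a clustering condition that does not mention paths.
- For pins at spacing $c$ from each other and from the boundary, and $m=n/c^2$, we prove that the worst-case number of layers is $1+\sqrt m/c+(m/c)^{2/5}$ up to a factor $n^{o(1)}$. Thus capacity is the binding constraint for $c<m^{1/6}$, and planarity for $m^{1/6}<c<m$.
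- We give a randomized $n^{1/8+o(1)}$-approximation algorithm for any pin positions, weights and number of layers. We also raise the lower bound on the gap for interior pins to $n^{1/6-o(1)}$, so this ratio cannot be obtained by comparison with the flow relaxation.

Several tools come from earlier work. Separator arguments against planar routings appear in [1, 5]. Winding a group of wires past well-separated pins is from [9, 4]. Its recursive form, and the assignment of squares to boundary intervals, are from [6]. Dynamic programming along the boundary is used in [4], and grouping nets by length in [10]. The main new tool is the multilevel sieve of Section 4, which yields both upper bounds.

Section 2 sets up the model, and Section 3 relates routable sets to tame sets. Section 4 shows how to find large tame sets. Section 5 determines the number of layers, Section 6 gives the approximation algorithm, and Section 7 concludes.

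## 2 Mathematical Model

The input consists of the following.

- $G$: the grid graph on $\{1,\dots,N\}^2$, with $n=N^2$ vertices. Its rows and columns are the wiring tracks.
- $L$: the number of layers, each a copy of $G$.
- A set of nets. A net is a pair of vertices, called its *pins*, and has a nonnegative weight.

A set of nets is *routable* if its nets can be connected by vertex-disjoint paths in $G$. We seek $L$ disjoint routable sets of maximum total weight. An algorithm is *efficient* if its expected running time is polynomial in $n$ and the input size.

Distances are in the maximum norm, and the *length* of a net is the distance between its pins. The *drop* of a pin is the straight path from it to a nearest side of $G$, with ties broken in a fixed way. The *depth* of the pin is the number of vertices on its drop. We call the two ends of a net its *source* and *sink*, choosing the names so that the source is no deeper than the sink.

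Let $\ell=\lceil\log_2 n\rceil$ and $h=\lceil \ell^{1/3}\rceil$, and let $\eta$ be the least odd integer with $\eta^h\ge N$. Then $\eta=2^{\Theta(\ell^{2/3})}=n^{o(1)}$. We assume that $N$ exceeds a suitable constant, so that every factor $\ell^{O(h)}$ below is less than $\eta$. We write $X\lesssim Y$ if $X\le\eta^{O(1)}Y$.

**Squares.** Fix an origin in $\{0,\dots,\eta^h-1\}^2$. For each $j\ge0$, partition $\mathbb Z^2$ into *level-$j$ squares* of side $\eta^j$, aligned at this origin. For $j\ge1$, the *core* of such a square is what remains after removing a *frame* of width $\eta^{j-1}$.

A pin is *padded* if it lies in the core of its level-$j$ square for all $1\le j\le h$. A net is padded if both its pins are. For a random origin, a net fails to be padded with probability at most $8h/\eta$. Hence any set of nets has an origin that pads at least half of it, and we can try all $O(n)$ origins.

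**Tame sets.** We keep two copies of every square. The source copy *holds* the nets whose sources lie in it, and the sink copy holds those whose sinks lie in it. A set $F$ of nets is then the edge set of a bipartite multigraph on the level-$j$ squares. The edge sets of its components are the *level-$j$ clusters* of $F$. Its classes of parallel edges are the *level-$j$ bundles*.

The set $F$ is *tame* if every level-$j$ cluster has at most $\eta^j$ nets, for all $j\ge0$. It is *light* if every level-$j$ square holds at most $\eta^j$ nets, for all $j\ge 0$. Tame sets are light, and both properties pass to subsets. A light set has at most $4\eta^h$ nets.

The clusters form a laminar family. So $F$ has a *nested order*, in which every cluster is an interval. To *thin by $q$* is to keep the first and then every $q$-th net in this order. Thinning by $q$ leaves at most $\eta^j$ nets from a cluster of at most $q\eta^j$ nets.

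**Local instances.** For a net of length $D$, let $b$ be the largest power of two not exceeding $\max(1,D/100)$. For each $b$, fix a partition of $\mathbb Z^2$ into $b\times b$ *tiles*. A *local instance* is a maximal set of padded nets that agree in the following:

- the value $b$, and the tiles $A$ and $B$ containing the source and the sink;
- the powers of two $\delta_1\le\delta_2$ for which the source and sink depths lie in $[\delta_1,2\delta_1)$ and $[\delta_2,2\delta_2)$;
- the sides of $G$ to which the two drops lead.

Its *window* is the part of $G$ within distance $300b$ of $A$. Its *type* records $b,\delta_1,\delta_2$, the two sides, the offset from $A$ to $B$, and the tile coordinates of $A$ modulo $1000$. There are $O(\ell^3)$ types. Local instances of one type have disjoint windows, so they can be routed independently.

If $b=1$, all nets of the local instance have the same pins, and routing one of them is optimal. We therefore assume $b\ge2$, so that lengths lie in $[100b,200b)$. No path for such a net fits in a rectangle with sides at most $4b$. This gives the *cut bound*: the number of disjoint paths meeting such a rectangle is at most its number of boundary vertices. In particular, a routable subset of a local instance has at most $4b$ nets.

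Finally, let $p_1(e)\in\{1,\dots,N\}$ be the position at which the source drop of net $e$ meets its side of $G$, counted clockwise. Define $p_2(e)$ for the sink drop in the same way, but counted counterclockwise.

## 3 A Combinatorial Test for Routability

We first show that routable sets are nearly tame. The intersection graph of connected subgraphs of a planar graph is a string graph, so the following result applies to it.

**Proposition 1** [11] *A string graph with $\mu\ge2$ edges has a set of $O(\sqrt\mu\log\mu)$ vertices whose removal leaves at most two thirds of the vertices in each component.*

**Lemma 1** *Consider $k\le n$ connected subgraphs of $\mathbb Z^2$, any $k'$ of which include at most $10dk'$ intersecting pairs, where $d\ge1$. For $0<\epsilon\le1$, one can delete at most $\epsilon k$ of them so that each component of the remaining intersection graph has size $O(d\ell^2/\epsilon^2)$.*

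**Proof.** Apply Proposition 1 repeatedly to components of size more than $z$. Splitting a component of size $k'$ costs $O(\ell\sqrt{d/k'})$ deletions per member. The successive components containing a given member shrink geometrically, so its total charge is $O(\ell\sqrt{d/z})$. Take $z$ to be a large multiple of $d\ell^2/\epsilon^2$. ∎

**Lemma 2** *Let $O$ be a routable set of nets of length at least $100b$, with all sources in one $b\times b$ square. Then $O$ has a tame subset of size at least $|O|/(2\eta)$.*

**Proof.** Fix a routing and a level $j$ with $\eta^j<|O|\le4b$. There are at most $h$ such levels. Represent each net by the union of its path and its two level-$j$ squares. If two representatives intersect, then the path of one meets a square of the other. By the cut bound, $k'$ nets give at most $8\eta^jk'$ intersecting pairs.

Apply Lemma 1 with $\epsilon=1/(2h)$ at each of these levels. At least half of $O$ remains. Each remaining level-$j$ cluster lies in one component, so it has $O(\eta^j\ell^2h^2)\le\eta^{j+1}$ nets. At higher levels this bound is trivial. Now thin by $\eta$. ∎

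For the converse we use an elementary fact. Suppose a rectangle has both sides at least $w$, and $X,Y$ are sets of $w$ vertices on two different sides. Then the rectangle contains $w$ disjoint $X$–$Y$ paths. Indeed, a set of fewer than $w$ vertices misses a line running inward from $X$, a line running inward from $Y$, and some row and column. So Menger's theorem applies. By planarity, the paths keep their left-to-right order as seen in the direction of travel. We call this *river routing*.

A vertical *bus* in a rectangle is a family of disjoint paths, called wires, from its top row to its bottom row. The wires are numbered consecutively, either from left to right or from right to left.

**Lemma 3** *Let $v_1,\dots,v_g$ be padded pins. Suppose that for all $j\ge2$, the indices of the pins in any level-$j$ square lie in an interval of $\eta^{j-2}$ integers. Enlarge the bounding box of the pins by a margin $2\eta^2g$, and suppose that the result lies in $G$. Then we can efficiently construct in it a bus of $g$ wires, numbered in either prescribed direction, whose $i$-th wire contains $v_i$.*

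**Proof.** We first describe a merging step. Take a rectangular array of level-$i$ squares with an odd number of columns, and an interval $I$ of at most $\eta^{i-1}$ indices. Suppose that each core carries a bus numbered by a possibly empty subinterval of $I$, in whichever direction we request.

Request one direction in the odd columns and the opposite direction in the even columns. In each square, add the missing wires of $I$ as vertical segments in the left and right parts of the frame. The horizontal bands of the frames are still free and have height at least $|I|$. By river routing in these bands, join the buses down the first column, up the second, and so on. The result is one bus across the array, numbered by $I$.

For a square $Q$, let $I_Q$ be the smallest interval containing the indices of its pins. We claim that for $2\le j\le h$, the core of a level-$j$ square $Q$ carries a bus numbered by $I_Q$, in either direction, with each pin of $Q$ on its own wire. For $j=2$ there is at most one pin, and a vertical line suffices. For $j\ge3$, the core contains all pins of $Q$ and is an $(\eta-2)\times(\eta-2)$ array of level-$(j-1)$ squares. Since $|I_Q|\le\eta^{j-2}$, the merging step proves the claim.

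Let $J\ge2$ be least with $\eta^{J-1}\ge g$. Then $\eta^J\le\eta^2g\le N$, so $J\le h$. Apply the merging step to the level-$J$ squares that meet the bounding box, adding a column if needed for parity. ∎

Pins near the boundary leave room for only a few wires behind them, so we handle them in groups. A sequence of nets of a local instance is *admissible* if, for each end $u\in\{1,2\}$ (source or sink), it can be cut into consecutive *groups* with the following properties.

- **(A1)** Each group has at most $\delta_u$ nets.
- **(A2)** Two nets of one group that share a level-$j$ square at end $u$ are fewer than $\eta^j$ places apart in the sequence, for every $j$.
- **(A3)** If $f$ is in a later group than $e$, then $p_u(f)>p_u(e)+\delta_u$.

The two ends may use different groups.

**Lemma 4** *Given an admissible sequence of length $s\ge1$, we can efficiently route $\gtrsim\min(s,b)$ of its nets inside the window.*

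**Proof.** Among the first $\min(s,b)$ nets, keep the first and then every $\eta^3$-th. If only one remains, route it in its bounding box. Otherwise at most $2b/\eta^3$ remain.

A source group with $g\ge2$ remaining nets has $2\eta^2g\le\min(\delta_1,b)/2$. By (A2) and Lemma 3, it has a bus parallel to the source drops, numbered in the direction of increasing $p_1$. For a group with one net we use a straight line. By (A3), these buses occupy disjoint ranges of $p_1$, in the correct order. Extend them straight to form one bus across the part of $G$ covered by the $3\times3$ block of tiles centered at $A$.

On the side of this block facing away from the drops, use the next row of tiles to steer the bus toward a tile lying wholly in $G$. There is room, since the drops lead to a nearest side and $N>100b$. Do the same for the sinks around $B$.

The tiles lying wholly in the window form a rectangular array with at least $90$ tiles on each side. We have used two blocks of at most $4\times4$ tiles, at least $90$ tiles apart, so the unused tiles are connected. Join the two buses by river routing along a simple path of unused tiles.

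A traveler leaving a side of $G$ has the clockwise direction on the left. A traveler approaching a side has the counterclockwise direction on the left. Hence wires with equal numbers are joined, and each resulting wire contains both pins of its net. ∎

The first $\min(|T|,\delta_1)$ nets of a tame set $T$, in nested order, form an admissible sequence with one group at each end. This gives a converse to Lemma 2.

**Corollary 1** *Given a tame subset $T$ of a local instance, we can efficiently route $\gtrsim\min(|T|,\delta_1,b)$ of its nets inside the window.*

## 4 A Provably Good Algorithm for Net Selection

We now look for large tame subsets. The basic operation colors the level-$j$ squares at random with $\eta$ colors, and keeps the nets whose two colors agree. It loses a factor $\eta$ of the nets, but shrinks large clusters by a factor $\eta^2$.

The analysis rests on a dichotomy. If the nets of a small square lead to scattered places, then colorings at higher levels also reduce the load of that square. If they lead mostly to one place, then its cluster can be confined to a single larger square.

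The sieve in Table 1 takes a set $F$ and integers $0\le S\le2h$ and $R\ge0$, with $1\le|F|\le\eta^{S+R}$. Here $R$ is a budget of coloring rounds, and $r_j$ is the budget left on reaching level $j$. Within the sieve, level $S+1$ is taken to have a single square at each end, holding all nets.

> Set $A_{S+1}=S+R$ and $r_{S+1}=r_S=R$. For $j=S,S-1,\dots,0$, do the following.
>
> 1. For each net $e$ and each of its two level-$j$ squares $Q$, find the least $y>j$ such that more than half of the nets held by $Q$ share with $e$ the level-$y$ square at the other end. Label $e$ with the smaller of its two values and with an end attaining it.
> 2. Keep only the nets with the most frequent label. Let $y_j$ be the value in this label.
> 3. Let $\eta^{A_j}$ be the largest number of nets now held by a level-$j$ square. Set $C_j=\max_{j<y\le y_j}\big(A_y-2(r_y-r_j)\big)$.
> 4. If $C_j\ge j+r_j$, call level $j$ *active*, perform a coloring round at level $j$, and set $r_{j-1}=r_j-1$. Otherwise set $r_{j-1}=r_j$.

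Table 1: The sieve.

In a *coloring round* at level $j$, every level-$j$ source square and sink square independently receives one of $\eta$ colors. A net *survives* if its two colors agree, and then it takes that color.

Condition on the survival of a net $e$. A net outside the level-$j$ bundle of $e$ survives with probability $1/\eta$. A net sharing no level-$j$ square with $e$ survives with the color of $e$ with probability $1/\eta^2$. We monitor the following counts for $e$. In each case $X$ denotes the count before the round.

- **(a)** For $i<j\le y\le S$ and each end, consider the nets that share the level-$i$ square of $e$ at that end but not its level-$y$ square at the other end. We count these nets, and separately their level-$i$ bundles. The conditional expectation after the round is $X/\eta$.
- **(b)** For $j\le y\le S+1$ and each end, we count the nets in the level-$y$ square of $e$ that have had the same color as $e$ in every round. The conditional expectation is at most $X/\eta^2+2\eta^{A_j}$.
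- **(c)** For $j\le i\le S$, we count the nets in the level-$i$ cluster of $e$. The conditional expectation is at most $X/\eta+\eta^{A_j}$.

Let $P=O(h^2)$ be at least twice the number of counts. We delete a surviving net if one of its counts exceeds $P$ times the stated bound. By Markov's inequality, each net remains with probability at least $1/(2\eta)$. We resample until a fraction at least $1/(4\eta)$ remains, which takes $O(\eta)$ expected trials.

The current set is thus never empty, so $A_j\ge0$. Deletions never increase a count. There are at most $2h+1$ rounds, so the accumulated powers of $P$ are less than $\eta$.

**Lemma 5** *Suppose that every level-$j$ square initially holds at most $\eta^{\alpha_j}$ nets.*

*(i) Neither $A_j$ nor $y_j$ increases as $j$ decreases. If $y_j=S+1$, then level $j$ is active.*

*(ii) For each active level $j$ there is $y$ with $j<y\le y_j$ such that, with $\Delta=r_y-r_j\ge0$,*
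$$j\le A_y-r_y-\Delta,\qquad A_j\le\alpha_j-\Delta+2. \tag{1}$$

*(iii) If $A_j\le j+r_j$ for all $0\le j\le S$, then we efficiently obtain a tame subset of size at least $|F|\eta^{-R-6}$.*

**Proof.** (i) The claim on $A_j$ is clear. A majority square is unique. So after step 2, all nets of a level-$j$ square at the chosen end share one level-$y_j$ square at the other end. The same is then true of its subsquares, which gives $y_{j-1}\le y_j$. If $y_j=S+1$, then $C_j\ge S+R-2(R-r_j)\ge j+r_j$, because $R-r_j\le S-j$.

(ii) Let $y$ attain $C_j$. The first inequality restates $C_j\ge j+r_j$. The second is trivial if $y=j+1$, since then $\Delta\le1$.

Otherwise, take a net $e$ kept in step 2 and either of its level-$j$ squares $Q$. Since $j<y-1<y_j$, at least half of the nets that $Q$ held in step 1 avoid the level-$(y-1)$ square of $e$ at the other end. At least $\Delta-1$ rounds took place at levels $j+1,\dots,y-1$. By (a), each multiplied the number of these nets by at most $P/\eta$. Hence $Q$ held at most $2P^{S+1}\eta^{\alpha_j-\Delta+1}\le\eta^{\alpha_j-\Delta+2}$ nets.

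(iii) We first show that $C_j\le j+r_j+1$. We have $C_S=S+R$, and by (i),
$$C_{j-1}\le\max(C_j,A_j)-2(r_j-r_{j-1}).$$
If $j$ is active, the right side is at most $j+r_j-1$ by induction. If $j$ is inactive, it is at most $j+r_j$. In both cases this equals $(j-1)+r_{j-1}+1$.

After step 2 at level $j$, each level-$j$ cluster is held by one level-$y_j$ square, as seen in (i). Its nets have also had equal colors in all earlier rounds. Unrolling (b) with $y=y_j$ bounds its size by
$$P^{S+1}\Big(\eta^{A_y-2(r_y-r_j)}+\sum_{j<i\le y}2\eta^{A_i-2(r_i-r_j)+2}\Big)\le\eta^{C_j+3}\le\eta^{j+r_j+4}.$$

By (c), a later round at level $i\le j$ replaces a bound $X$ on this size by $P(X/\eta+\eta^{j+r_i})$. So at the end, every level-$j$ cluster with $j\le S$ has at most $\eta^{j+r+5}$ nets, where $r=r_{-1}$. Note that $r\ge-1$, since $r_0\ge A_0\ge0$.

There were $R-r$ rounds, and each execution of step 2 loses a factor at most $2S+2$. Thus at least $|F|\eta^{-(R-r)-1}$ nets remain. Thin them by $\eta^{r+5}$. Then keep at most $\eta^S$ nets, which settles the levels above $S$. ∎

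**Lemma 6** *In a light set $F$ we can efficiently find a tame subset of size $\gtrsim|F|^{2/3}$.*

**Proof.** Let $M=\lceil\log_\eta|F|\rceil$, $R=\lceil M/3\rceil+4$ and $S=M-R$. If $S<0$, one net suffices. Otherwise run the sieve with $\alpha_j=j$. We show by downward induction that
$$A_j\le3r_{j-1}-12. \tag{2}$$
This holds for $j=S+1$, and an inactive level inherits it from the level above. At an active level, (2) for $y$ gives $A_y\le3r_y-12$. Then (1) yields
$$0\le A_j\le j-\Delta+2\le2r_y-2\Delta-10=2r_{j-1}-8.$$
Hence $r_{j-1}\ge4$, and (2) follows. In particular all budgets are positive, so $A_j\le j\le j+r_j$. Lemma 5(iii) now applies. ∎

To improve on the exponent $2/3$, we compare against an unknown tame set. We first compute a set that shares some of its statistics, using a recursive greedy method in the spirit of [3].

**Lemma 7** *Let a ground set carry three matroids and two sequences of partitions $\mathcal Q_1,\dots,\mathcal Q_g$ and $\mathcal I_1,\dots,\mathcal I_g$, each partition refining its predecessor. Call a set consistent if, for every $j$, any two of its elements in one part of $\mathcal Q_j$ lie in one part of $\mathcal I_j$. A largest consistent set that is independent in all three matroids can be efficiently approximated within a factor $3g+4$.*

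**Proof.** Add the trivial partition at level $0$ and the partition into singletons at level $g+1$. Below, independent means independent in all three matroids.

For intersecting parts $Q\in\mathcal Q_j$ and $I\in\mathcal I_j$, and an independent set $W$ disjoint from $Q$, we define a procedure $\mathrm{Grow}(Q,I,W)$. It returns a consistent set $T\subseteq Q\cap I$ with $W\cup T$ independent. At level $g+1$, it returns the single element if that can be added. At other levels it starts with $T=\emptyset$ and treats the children $Q'$ of $Q$ in turn. For each, it calls $\mathrm{Grow}(Q',I',W\cup T)$ for all children $I'$ of $I$ that meet $Q'$, and adds the largest answer to $T$. Each pair of parts is visited at most once per level, so the time is polynomial.

Let $X\subseteq Q\cap I$ be consistent, with $W\cup X$ independent. We claim that $|X|\le\rho_j|T|$, where $\rho_{g+1}=1$ and $\rho_j=\rho_{j+1}+3$.

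By augmentation in each matroid, there is $X'\subseteq X\setminus T$ with $|X'|\ge|X|-3|T|$ and $W\cup T\cup X'$ independent. Each set $X'\cap Q'$ lies in one child of $I$, and it could have been added when $Q'$ was treated. By induction, $Q'$ contributed at least $|X'\cap Q'|/\rho_{j+1}$ elements. Summing over $Q'$ proves the claim, and $\rho_0=3g+4$. ∎

Our matroids will be given by capacities on laminar families, such as the source squares or the sink squares.

**Theorem 1** *Given a set of nets that contains a tame subset of size $k$, we can efficiently find a tame subset of size $\gtrsim k^{3/4}$.*

**Proof.** Let $O$ be the unknown tame set. Put $M=\lceil\log_\eta k\rceil$, $R=\lceil M/4\rceil+5$ and $S=M-R$. Then $S\le3R-20$. If $S<1$, one net suffices, so assume $S\ge1$.

We first show that some $O'\subseteq O$ with $|O'|\gtrsim k$ has the following properties, for some level $t<S$ and some end.

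- **(B1)** It is light and has at most $\eta^M$ nets.
- **(B2)** For $t<j\le S$, every level-$j$ square holds at most $\eta^{2j-S+2}$ nets.
- **(B3)** Every level-$t$ square at the chosen end holds at most $K=\eta^{S-t-1}$ level-$t$ bundles.

For $e\in O$, let $a_j(e)\le a'_j(e)$ be the numbers of nets of $O$ held by its two level-$j$ squares. Let $\beta_j(e)$ be the size of its level-$j$ bundle. In the sum of $a_ja'_j/\beta_j$ over a level-$j$ cluster $Z$, each bundle contributes the product of the loads of its two squares. So this sum is at most $|Z|^2\le\eta^j|Z|$. By Markov's inequality, at least half of the nets satisfy
$$a_j(e)\,a'_j(e)/\beta_j(e)\le2(S+1)\eta^j\le\eta^{j+1}\qquad(0\le j\le S). \tag{3}$$

For such a net, let $t(e)$ be the largest $j\le S$ with $a_j(e)/\beta_j(e)\le\eta^{S-j-1}$. Level $0$ qualifies and level $S$ does not. Let $O'$ be a largest class of these nets with the same $t(e)=t$ and the same end attaining $a_t(e)$.

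Property (B1) is clear. For $j>t$, inequality (3) gives $a'_j(e)\le\eta^{2j-S+2}$, which is (B2). Each level-$t$ bundle of $O$ that meets $O'$ contains at least a $1/K$ fraction of its square at the chosen end, which gives (B3).

The algorithm tries all values of $M$ and $t$ and both ends. It makes $K$ indexed copies of every net and applies Lemma 7 with $g=1$. The partition $\mathcal Q_1$ groups the copies by index and by level-$t$ square at the chosen end. The partition $\mathcal I_1$ groups them by level-$t$ square at the other end. The matroids enforce (B1) and (B2); in particular, the level-$0$ capacities allow only one copy of each net. A set of nets satisfies (B3) exactly when it has a consistent choice of copies. We thus obtain a known set $F$ with $|F|\gtrsim k$ that satisfies (B1)–(B3).

Run the sieve on $F$. We prove (2) for all $j\le S$. Level $S$ is active. Inactive levels, and active levels with $y\le S$ in (1), are handled exactly as in Lemma 6.

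It remains to treat an active level $j$ with $y=S+1$. By Lemma 5(i), all levels $i$ with $j\le i\le S$ have $y_i=S+1$ and are active.

Suppose that $j\le t$. Consider the bundle count (a) at the chosen end, with $i=t$ and $y=S$. After the rounds at levels $S,\dots,t+1$, it is at most $K(P/\eta)^{S-t}<1$. So it is zero for every net, which gives $y_t\le S$, a contradiction.

Hence $j>t$, and (B2) allows $\alpha_j=2j-S+2$. Now (1) gives $j\le S-\Delta$ and
$$A_j\le2j-S-\Delta+4\le S-3\Delta+4\le3r_j-16=3r_{j-1}-13.$$

This proves (2). As before, $A_j\le j\le j+r_j$. Lemma 5(iii) returns a tame set of size at least $|F|\eta^{-R-6}\gtrsim k^{3/4}$. ∎

## 5 The Number of Layers for Spaced Pins

In this section we consider pins with a prescribed spacing, as in the pin grid of an MCM. For an integer $1\le c\le N/4$, call a netlist *$c$-spaced* if all its pins are distinct, have depth at least $c$, and are pairwise at distance at least $c$. Put $m=n/c^2$. Such a netlist has $O(m)$ pins. Let $L(N,c)$ be the least number of layers that suffices to route every $c$-spaced netlist completely.

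**Theorem 2** *Let $\Lambda=1+\sqrt m/c+(m/c)^{2/5}$. Then, uniformly in $c$,*
$$n^{-o(1)}\Lambda\le L(N,c)\le n^{o(1)}\Lambda .$$
*A routing that meets the upper bound can be found efficiently.*

We need one lemma for each bound.

**Lemma 8** *In a $c$-spaced set $F$ we can efficiently find a tame subset of size $\gtrsim|F|/\Lambda$.*

**Proof.** Let $\gamma=\lfloor\log_\eta c\rfloor$ and $M=\lceil\log_\eta|F|\rceil\le2h$. Squares of level at most $\gamma$ hold at most one net, so we may take $\alpha_j=2(j-\gamma)$ for $j\ge\gamma$. Define
$$\phi(r)=\min\big(2r+2\gamma,\ \tfrac52r+\gamma\big)-5.$$
Let $R\ge1$ be the least integer with $\phi(R)\ge M$, and let $S=M-R$. Then $\eta^R\lesssim\Lambda$. If $S<\gamma$, any $\lceil|F|\eta^{-R}\rceil\le\eta^\gamma$ nets form a tame set. Otherwise run the sieve.

We show by downward induction that $A_j\le\phi(r_{j-1})$ and $r_{j-1}\ge1$. This holds for $j=S+1$ and passes to inactive levels. A level $j<\gamma$ is inactive, since there $y_j=j+1$ and $C_j\le A_{j+1}=0$.

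At an active level $j\ge\gamma$, (1) gives
$$A_j\le2(A_y-r_y-\gamma)-3\Delta+2.$$
Substituting the two bounds contained in $A_y\le\phi(r_y)$ yields
$$A_j\le2r_{j-1}+2\gamma-6\qquad\text{and}\qquad A_j\le3r_{j-1}-5 .$$
The first of these inequalities and the average of the two give $A_j\le\phi(r_{j-1})$. The second gives $r_{j-1}\ge1$.

For $j\ge\gamma$, averaging $A_j\le2(j-\gamma)$ and $A_j\le2r_j+2\gamma$ gives $A_j\le j+r_j$. For $j<\gamma$ we have $A_j=0$. So Lemma 5(iii) applies. ∎

**Lemma 9** *Suppose that $m_0$ sources and $m_0$ sinks occupy $\nu$ level-$j$ squares in total, with at most $q$ pins in each. They can be paired into nets so that every tame subset has size at most $\nu\big(2\log_2\nu+q\sqrt{6\eta^j/m_0}\big)$.*

**Proof.** Pair them uniformly at random. A given set of $v$ squares spans at least $t$ nets with probability at most $\binom{vq}{t}(vq/m_0)^t$. This is at most $2^{-t}$ when $t\ge6v^2q^2/m_0$. There are at most $\nu^v$ such sets, and $\sum_{v\ge2}\nu^{-v}<1$. Hence, for some pairing, any $v\ge2$ squares span fewer than $\max(2v\log_2\nu,\ 6v^2q^2/m_0)$ nets.

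Consider a level-$j$ cluster of a tame set, with $v$ squares and $t\le\eta^j$ nets. Either $t\le2v\log_2\nu$, or $t\le\sqrt{\eta^jt}\le vq\sqrt{6\eta^j/m_0}$. Distinct clusters use distinct squares, so summing proves the lemma. ∎

**Proof of Theorem 2.** For the upper bound, consider a local instance $F$ of a $c$-spaced netlist. If $b<c$, it has only one net. Otherwise $w=\min(\delta_1,b)\ge c/2$, and the sources lie in a $b\times w$ rectangle. So $|F|\le6Nw/c^2\le6w\Lambda$. By Lemma 8 and Corollary 1, we can route $\gtrsim|F|/\Lambda$ nets in the window.

Choosing the best origin and type, we route a fraction $\gtrsim1/\Lambda$ of the whole netlist in one layer. The remaining nets are still $c$-spaced. Repeating this step routes all nets in $\lesssim\Lambda$ layers.

For the lower bound, let $b=\lfloor N/500\rfloor$. Take two $b\times b$ squares at depth at least $N/5$, offset by $150b$ in both coordinates. If $c>b$, then $\Lambda=O(1)$, so assume $c\le b$. Use $m_0=\lfloor b/c\rfloor^2=\Theta(m)$ points of $c\mathbb Z^2$ in one square as sources, and as many in the other as sinks.

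A layer carries at most $4b$ of these nets, so $\Omega(\sqrt m/c)$ layers are needed. If $m_0<c$, the last term of $\Lambda$ is $O(1)$ and we are done.

Otherwise let $d=m_0^{1/5}c^{4/5}$, so that $c\le d\le b$. Choose $j$ with $d\le\eta^j<\eta d$. Then $\nu\lesssim m_0c^2/d^2$ and $q\lesssim d^2/c^2$. By Lemmas 9 and 2, for some pairing every routable set has size
$$\lesssim m_0c^2/d^2+\sqrt{m_0d}=2m_0^{3/5}c^{2/5}.$$
This pairing needs $\gtrsim(m/c)^{2/5}$ layers. ∎

In terms of the area $n$, the two nonconstant terms of $\Lambda$ correspond to $nL^2=m^2$ and $nL^5=m^3$. The first is the bisection bound. The second extends the cubic law of [9, 1] to many layers.

The same construction bounds the gap of the flow relaxation, in which each net sends at most one unit of flow and each vertex carries at most one unit.

**Corollary 2** *The single-layer flow relaxation has integrality gap at least $n^{1/6-o(1)}$, even when all pins have depth $\Omega(N)$.*

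**Proof.** In the two squares above, place $b$ sources on a row of the first and $b$ sinks on a column of the second. For any pairing, route each net first vertically and then horizontally. Each vertex is used at most twice, so the relaxation has value at least $b/2$.

Choose $j$ with $b^{1/3}\le\eta^j<\eta b^{1/3}$. Then $\nu\lesssim b^{2/3}$ and $q\le\eta^j$. Lemmas 9 and 2 give a pairing whose routable subsets have size $\lesssim b^{2/3}$. ∎

## 6 The Approximation Algorithm

We return to arbitrary pin positions. Lemma 2, Theorem 1 and Corollary 1 already handle deep pins. We first allow shallow sources, and then shallow sinks.

**Lemma 10** *Suppose that a subset of a local instance contains a routable set of size $k\le\delta_2$. Then we can efficiently find in it an admissible sequence of length $\gtrsim k^{3/4}$.*

**Proof.** By Lemma 2, at the loss of a factor $2\eta$ in $k$, we may assume that the routable set $O$ is also tame. If $\delta_1\ge k^{3/4}$, apply Theorem 1 and take up to $\delta_1$ nets in nested order. The algorithm always tries this as well as the method below. So assume $\delta_1<k^{3/4}$.

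*Intervals.* Let $j_0$ be least with $\eta^{j_0}\ge\delta_1$. Consider the dyadic intervals of positions $p_1$ within $[1,2^{\lceil\log_2N\rceil}]$. By the cut bound, an interval of length $\delta_1$ contains at most $4\delta_1$ sources of $O$.

For $j_0\le j\le h$ and $e\in O$, let $I_j(e)$ be the largest dyadic interval that contains $p_1(e)$ and at most $4\eta^j$ sources of $O$. These intervals have length at least $\delta_1$ and grow with $j$. For fixed $j$, any two are equal or disjoint.

If $4\eta^j\ge k$, there is only one such interval. Otherwise there are at most $\ell k/\eta^j$, because the parent of each contains more than $4\eta^j$ sources.

*Structure of $O$.* Fix $j\ge j_0$ with $4\eta^j<k$. Represent a net $e$ by the union of its path, its level-$j$ sink square, its source drop, and a segment along $I_j(e)$. The segment lies one step outside $G$ and is joined to the drop by an edge.

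Since $\delta_1\le\eta^j<b$, the sink squares do not meet the source drops. We clip the sink squares to $G$, so they do not meet the segments either. Hence, if two representatives intersect, either the nets have the same interval, or the path of one meets the sink square or source drop of the other. So $k'$ nets give at most $10\eta^jk'$ intersecting pairs.

Lemma 1 deletes at most $k/(8h)$ nets and leaves components of size $O(\eta^j\ell^2h^2)$. The remaining nets of any one interval lie in one component, and so do those of any one sink square. We also delete the components with more than $\ell^5$ intervals. These contain $O(kh^2/\ell^2)\le k/(8h)$ nets in total. In every other component, number the intervals from $1$ to at most $\ell^5$.

After doing this at all such levels, at least $3k/4$ nets remain. Classify them by the lengths and numbers of their intervals at all levels. There are $\ell^{O(h)}<\eta$ classes, and we keep a largest one. Its level-$j$ intervals have a common length $w_j$. Finally, keep either the odd or the even intervals of length $w_{j_0}$, whichever contain more nets.

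The result is a light set of size $\gtrsim k$ with the following properties, for all $j_0\le j\le h$.

- It uses only alternate dyadic intervals of length $w_{j_0}$.
- Each dyadic interval of length $w_j$ contains at most $4\eta^j$ of its sources.
- Nets sharing a level-$j$ sink square have their sources in one such interval.

*Algorithm.* Try all nondecreasing sequences of lengths $w_j\ge\delta_1$ and both parities. For the right choice, Lemma 7 finds a light set $F$ with these three properties and $|F|\gtrsim k$.

Each interval of length $w_{j_0}$ contains at most $4\eta\delta_1$ nets of $F$. Lemma 6 selects from them a tame subset that forms a fraction $\gtrsim\delta_1^{-1/3}$. List these subsets in the order of their intervals, each in nested order. The list has length $\gtrsim k\delta_1^{-1/3}\ge k^{3/4}$.

Consider two listed nets that share a level-$j$ sink square. If $j_0\le j\le h$, they lie in one interval of length $w_j$, so they are fewer than $4\eta^j$ places apart. If $j<j_0$, they lie in one tame subset and in one of its level-$j$ clusters, so they are fewer than $\eta^j$ places apart.

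Keep the first and then every $4\eta$-th net, and retain at most $\delta_2$ of these. At the sink end, the whole sequence is one valid group; (A2) is automatic for $j>h$. At the source end, the intervals of length $w_{j_0}$ give groups that satisfy (A1)–(A3). ∎

**Lemma 11** *If a local instance contains a routable set $O$ of size $k$, then we can efficiently route $\gtrsim k^{3/4}$ nets inside its window.*

**Proof.** For intervals $I$ and $J$ of positions, the *block* $(I,J)$ consists of the nets with $p_1\in I$ and $p_2\in J$. A *chain* is a sequence of blocks in which both intervals of each block begin more than $\delta_2$ beyond the ends of the corresponding intervals of its predecessor.

We claim that some chain contains $\Omega(k)$ nets of $O$, counting at most $\delta_2$ from each block. If $k\le8\delta_2$, one block suffices. Otherwise $\delta_2<b/2$, so the source drops are far from the sink drops, and they end on disjoint arcs of the boundary.

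Rank $O$ by $p_1$ and by $p_2$, breaking ties arbitrarily. Extend each path by its two drops. If two nets are ordered differently by the two rankings, their extended paths have interleaved or coinciding ends on the boundary, so they intersect. When two drops meet, one contains the pin of the other. Hence, in every case, the path of one net meets a drop of the other. There are therefore at most $4\delta_2k$ such pairs.

The two ranks of a net differ by at most the number of such pairs containing it. So for at least half of the nets, the ranks differ by at most $16\delta_2$. Call these nets *good*.

Cut the first ranking into runs of $\delta_2$ nets. Keep the good nets of every hundredth run, choosing the best offset. At least $k/200$ nets remain. Two of them from different runs differ by more than $67\delta_2$ in both ranks, in the same direction. By the cut bound, $\delta_2+1$ consecutive positions contain at most $4\delta_2$ sources of $O$, and likewise for sinks. So the two nets differ by more than $\delta_2$ in both positions. This proves the claim.

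Apply Lemma 10 to each of the $O(N^4)$ blocks. By dynamic programming, choose a chain that maximizes the total length of the resulting sequences. Since $\delta_1\le\delta_2$, their concatenation is admissible. Its length is $\gtrsim k^{3/4}$, by the claim and the subadditivity of $x^{3/4}$. As $k\le4b$, Lemma 4 completes the proof. ∎

**Theorem 3** *For two-pin nets on $L$ identical unobstructed square grids with $n$ vertices each, a randomized algorithm with expected polynomial running time routes nets of total weight at least*
$$OPT\big/\big(n^{1/8}\,2^{O(\log^{2/3}n)}\big).$$
*For $L=1$ and unit weights, it also routes at least $OPT^{3/4}/n^{o(1)}$ nets.*

**Proof.** First take $L=1$ and unit weights. For some origin and type, the local instances contain $k_1,k_2,\dots$ nets of an optimal solution, with $\sum_i k_i=\Omega(OPT/\ell^3)$. Each $k_i$ is at most $\min(OPT,4N)$. The windows are disjoint, so Lemma 11 routes
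$$\gtrsim\sum_ik_i^{3/4}\gtrsim\frac{OPT}{\min(OPT,N)^{1/4}}$$
nets. Since $N^{1/4}=n^{1/8}$, both claims follow in this case.

For general weights, discard the nets whose weight is less than $1/(2n)$ of the maximum weight. This loses at most half of the optimum, because a routable set has at most $n$ nets and any single net is routable. Split the rest into $O(\ell)$ classes of weights that agree within a factor two, and take the best result over the classes. This gives a single-layer ratio $\rho\lesssim n^{1/8}$.

For general $L$, fill the layers one at a time from the unrouted nets, as in [7]. Let $w$ denote weight, let $X$ be the set finally routed, and let $O_1,\dots,O_L$ be an optimal solution. The set $O_i\setminus X$ was available when layer $i$ was filled, so that layer received weight at least $w(O_i\setminus X)/\rho$. Summing over the layers gives $\rho\,w(X)\ge OPT-w(X)$. Hence the ratio is at most $\rho+1$. ∎

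## 7 Concluding Remarks

For two-pin nets on unobstructed square grids, we have studied via-free routing under planarity and capacity constraints together. Reducing routability to tameness, and then applying one sieve, gave the following.

- For $c$-spaced netlists, with $m=n/c^2$, the worst-case number of layers is $1+\sqrt m/c+(m/c)^{2/5}$ up to a factor $n^{o(1)}$.
- For arbitrary pins, the maximum weight routable in $L$ layers can be approximated within $n^{1/8+o(1)}$.

The one-bend paths in Corollary 2 are edge-disjoint, so they fit in a single layer of capacity one in the model of [12]. Without vias, the same nets need at least $n^{1/6-o(1)}$ layers. Forbidding the vias inside a pair of layers can therefore have a polynomial price.

We do not claim that the exponent $1/8$ is optimal. The best possible exponent remains open, as do the corresponding questions for nets with more pins and for layers with obstacles.
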